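\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PN}{\mathbb{P}_N}

\title{The VC Dimension of Balls in CAT(0) Orthant Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel density estimators for samples of phylogenetic trees are built from the balls of Billera--Holmes--Vogtmann (BHV) tree space. Takazawa and Sei obtained their uniform consistency from the finiteness of a Vapnik--Chervonenkis (VC) dimension. We ask how this dimension grows with the number $n$ of taxa. The natural guesses are $n$, the order of the dimension of the space, and $n\log n$, the order of the logarithm of the number of topologies.

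Both guesses are too small. The VC dimension of balls is at least of order $n^{3/2}$ and at most of order $n^2$. If shattering is required to hold with a relative margin $\gamma$, we determine the growth. It is $\Theta(n\log(1/\gamma))$ for $2^{-\sqrt n}\le\gamma\le n^{-10}$, and it then stays at $n^{3/2}$, up to a factor $\sqrt{\log n}$, down to doubly exponentially small margins. The upper bounds hold in every CAT(0) orthant space. They give finite-sample bounds for kernel density estimators. For the flat kernel, the worst-case sample size needed to control the stochastic error, relative to the height of the kernel, is $n^{3/2+o(1)}$ over a wide range of classes of bounded densities.
\end{abstract}

\section{Introduction}

Phylogenomic studies produce large collections of trees on a common set of taxa. Such a collection can be treated as a sample in BHV tree space $\cT_n$ \cite{BHV}, a CAT(0) space in which distances are computable in polynomial time \cite{OP}. Many nonparametric procedures use the sample only through the number of trees that fall in each ball. Kernel density estimation, brought to tree space by Weyenberg et al.\ \cite{W14,W17}, is the main example.

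Takazawa and Sei \cite{TS} corrected the boundary bias of this estimator and proved its uniform consistency in CAT(0) orthant spaces. The geometric step of their proof shows that the Gaussian kernels form a VC-subgraph class. Their space is fixed, so finiteness is all that they need. Their argument adds up VC dimensions over the top-dimensional orthants, of which $\cT_n$ has $(2n-3)!!$. It therefore leaves open what happens with hundreds of taxa. How does the VC dimension of balls, and with it the number of trees needed to estimate all ball probabilities, depend on $n$?

In $\R^p$ the VC dimension of balls is $p+1$ \cite{Dudley}. Bhusal et al.\ \cite{Bhusal} show that it is also $p+1$ in hyperbolic space, and $O(p\log p)$ for flat tori and for the $\ell^1$ norm, although specially constructed norms make it infinite. Balls in spaces of curves are studied in \cite{Driemel}. For tree space we know of no bound beyond the finiteness proved in \cite{TS}. A tree consists of $n-2$ real numbers and a topology of about $n\log_2 n$ bits, which suggests an answer of order $n\log n$.

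In this paper we show that the answer is polynomially larger. The VC dimension of balls in $\cT_n$ is at least of order $n^{3/2}$, even when the radius and the topology of the center are fixed, and at most of order $n^2$. The exponent $3/2$ is exact as soon as the shattered points must keep a relative distance $2^{-2^{\sqrt n}}$ from the boundaries of the balls. It is also the exact exponent of the worst-case sample size for estimating the probabilities of all unit balls under a bounded density, over a wide range of bounds. Without any margin, we do not close the gap between $n^{3/2}$ and $n^2$. Along the way we determine, up to a factor $\sqrt{\log n}$ in the exponent, how many cells the multivistal subdivision of Miller, Owen and Provan \cite{MOP} can have for $n$ trees.

The proofs start from the link between geodesics and minimum cuts found by Owen and Provan \cite{OP}. The lower bound uses digit extraction, a standard method for VC dimensions \cite{GJ,BMM}. Digits are read by a cut problem with geometrically decreasing weights, in the tradition of \cite{GSS,Carstensen,ALM}. We combine this with a known code in which each symbol has many disjoint recovery sets \cite{RSDG}. The upper bounds follow the sign-counting method of \cite{Warren,GJ}. To get below $n^2$ we count the solutions of a parametric closure problem \cite{Eppstein}, by a rounding argument in the spirit of Tardos \cite{Tardos}.

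\section{Preliminaries}

We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Constants in $O(\cdot)$ are also absolute. For a vector $w$ and a set $S$ of indices, $w_S$ is the restriction of $w$ to $S$ and $w(S)=\sum_{i\in S}w_i$.

\subsection{CAT(0) orthant space}

Let $\Omega$ be a simplicial complex on a finite set $\cE$ of axes. The orthant space $\cO=\cO(\cE,\Omega)$ consists of the vectors $x\in\R^{\cE}_{\ge0}$ whose support $\cE(x)$ belongs to $\Omega$. The distance $d(x,y)$ is the length of a shortest path in $\cO$, while $\|x-y\|$ is the Euclidean distance in $\R^\cE$. Closed balls for $d$ are denoted by $B(x,r)$. The points with support $F$ form the positive orthant $O_F$, and the two distances agree on its closure $\bar O_F$.

Axes $e,f$ are \emph{compatible} if $\{e,f\}\in\Omega$. The space is CAT(0) exactly when every set of pairwise compatible axes belongs to $\Omega$ \cite{MOP}, and we assume this throughout. We let $p=\max_{F\in\Omega}|F|\ge2$ be the dimension and $M$ the number of maximal faces of $\Omega$. The reference measure $\nu$ is the sum of the Lebesgue measures of the $p$-dimensional orthants.

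\begin{example}[BHV tree space]
The axes of $\cT_n$ are the \emph{clusters}, that is, the sets of at least $2$ and at most $n-1$ of the $n$ leaves. Two clusters are compatible if they are disjoint or nested. The coordinate of a cluster is the length of the corresponding internal branch. Here $p=n-2$ and $M=(2n-3)!!$, so $\log M\lesssim n\log n$.
\end{example}

\subsection{Geodesics and their types}

Fix $x,y\in\cO$ and let $F=\cE(x)$. For $S\subseteq F$, let $\Gamma(S)$ be the set of axes in $\cE(y)$ that are incompatible with some axis in $S$. For $\theta>0$, put
\[
H_\theta(S)=\|y_{\Gamma(S)}\|^2+\theta\,\|x_{F\setminus S}\|^2 .
\]
The next lemma recasts the description of geodesics in \cite{OP,MOP}. Its first part is the usual nesting of parametric minimum cuts \cite{GGT}. A short proof is included in Appendix~\ref{app:A}.

\begin{lemma}\label{lem:dist}
\begin{enumerate}
\item[(i)] If $\theta<\theta'$, every minimizer of $H_\theta$ is contained in every minimizer of $H_{\theta'}$.
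\item[(ii)] The distance satisfies
\begin{equation}\label{eq:integral}
d(x,y)^2=\|x-y\|^2+\int_0^\infty\min_{S\subseteq F}H_{\rho^{-2}}(S)\,d\rho .
\end{equation}
\item[(iii)] For all but finitely many $\theta$ the minimizer is unique. These unique minimizers form a chain $S_0\subsetneq\dots\subsetneq S_k=F$. With $A_l=\Gamma(S_l)\setminus\Gamma(S_{l-1})$ and $B_l=S_l\setminus S_{l-1}$,
\begin{equation}\label{eq:formula}
d(x,y)^2=\|x-y\|^2+2\sum_{l=1}^k\|y_{A_l}\|\,\|x_{B_l}\| .
\end{equation}
\end{enumerate}
\end{lemma}

We call the chain in (iii) the \emph{type} of the geodesic and denote it by $\cS(x,y)$.

\subsection{Shattering with a margin}

Let $0\le\gamma\le1/2$. Points $y_1,\dots,y_m$ are \emph{$\gamma$-shattered} if for every $I\subseteq\{1,\dots,m\}$ there are $x\in\cO$ and $r>0$ with
\[
d(x,y_i)\le(1-\gamma)r\quad(i\in I),\qquad d(x,y_i)>(1+\gamma)r\quad(i\notin I).
\]
Let $V_\gamma(\cO)$ be the largest such $m$. It is nonincreasing in $\gamma$, and $V_0(\cO)$ is the VC dimension of the closed balls. In Euclidean space, $V_\gamma(\R^p)\le p+1$ for every $\gamma$. The \emph{growth function} $\Pi(m)$ of a class of sets is the largest number of subsets that it cuts out of $m$ points.

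\section{VC Dimension of Balls}\label{sec:vc}

The three theorems of this section are proved in Appendix~\ref{app:A}.

\subsection{A lower bound in tree space}

\begin{theorem}[Lower bound]\label{th:lower}
Let $q$ be an odd prime, let $1\le g\le(q-1)/2$ be an integer, and let $n\ge7q^2$. Then
\[
V_\gamma(\cT_n)\ge gq^2\qquad\text{for }\gamma=10^{-5}(2^gq)^{-10}.
\]
The shattering balls can be taken to have radius $1$ and centers with a common topology.
\end{theorem}

In the construction, the center stores $q^2$ real numbers with $g$ digits each. A test tree reads the digits of one number from $2g$ copies of it. Storing these copies separately would take $2gq^2$ branches. Instead, each copy is a sum of squared branch lengths along a line of the affine plane over $\mathbb F_q$, so that $O(q^2)$ branches supply all of them.

\subsection{The number of geodesic types}

Given $y_1,\dots,y_m$, group the points $x$ according to the tuple $(\cS(x,y_1),\dots,\cS(x,y_m))$. On each group, all $m$ distances are given by fixed formulas \eqref{eq:formula}. Apart from the treatment of boundaries, this is the multivistal subdivision of \cite{MOP}, where it is noted that a single tree can already produce exponentially many cells.

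\begin{theorem}[Number of types]\label{th:types}
For any $y_1,\dots,y_m\in\cO$, the number of tuples $(\cS(x,y_i))_{i\le m}$ with $x\in\cO$ is at most
\[
M\,m^{2p}\exp\bigl(O(p^{3/2}\sqrt{\log p})\bigr).
\]
For large $n$, there are $n$ trees in $\cT_n$ for which at least $\exp(cn^{3/2})$ tuples occur within one positive orthant, where $c>0$ is an absolute constant.
\end{theorem}

\subsection{Upper bounds}

\begin{theorem}[Upper bounds]\label{th:upper}
Every CAT(0) orthant space satisfies $V_0(\cO)\lesssim p^2+\log M$. For $0<\gamma\le1/2$,
\[
V_\gamma(\cO)\lesssim\log M+p\min\Bigl\{\log\frac1\gamma,\ \sqrt{p\log p}+\log\log\frac4\gamma\Bigr\}.
\]
\end{theorem}

Theorems~\ref{th:lower} and \ref{th:upper} together give our main result.

\begin{corollary}[VC dimension in tree space]\label{cor:main}
For all sufficiently large $n$,
\begin{align*}
n^{3/2}\lesssim{}&V_0(\cT_n)\lesssim n^2,\\
&V_\gamma(\cT_n)\asymp n\log(1/\gamma)&&\text{if }\ 2^{-\sqrt n}\le\gamma\le n^{-10},\\
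n^{3/2}\lesssim{}&V_\gamma(\cT_n)\lesssim n^{3/2}\sqrt{\log n}&&\text{if }\ 2^{-2^{\sqrt n}}\le\gamma\le2^{-\sqrt n}.
\end{align*}
\end{corollary}

\begin{proof}
The upper bounds follow from $\log M\lesssim n\log n$. For the lower bounds, Bertrand's postulate gives a prime $q\le\sqrt{n/7}$ with $q\asymp\sqrt n$. For $0<\gamma\le n^{-10}$, take $g=\min\{(q-1)/2,\lfloor\frac1{30}\log_2(1/\gamma)\rfloor\}$. Then
$10^5(2^gq)^{10}\le6n^5\gamma^{-1/3}\le6\gamma^{-5/6}\le1/\gamma$.
Hence $V_0\ge V_\gamma\ge gq^2\gtrsim n\min\{\sqrt n,\log(1/\gamma)\}$.
\end{proof}

\begin{remark}[Gaussian kernels]
The class used in \cite{TS} consists, up to a constant factor, of the functions $\exp(-d(x,\cdot)^2/2h^2)$. For $0<t<1$, the point $(y,t)$ lies below the graph exactly when $d(x,y)<h\sqrt{2\log(1/t)}$. By Theorem~\ref{th:lower} and Lemma~\ref{lem:growth}(i), the VC-subgraph dimension of this class on $\cT_n$ also lies between the orders $n^{3/2}$ and $n^2$.
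\end{remark}

\begin{remark}[Binary trees and external branches]
The trees in Theorem~\ref{th:lower} are not binary, but they can be perturbed to binary trees at the cost of halving the margin. External branch lengths are modeled by $\cT_n\times\R^n$. This is a CAT(0) orthant space of dimension $2n-2$ with $2^nM$ maximal faces, and it contains $\cT_n$ isometrically. Hence Corollary~\ref{cor:main} holds for it as well.
\end{remark}

\section{Sample Complexity of Kernel Density Estimator}\label{sec:kde}

In this section all maximal faces have $p$ elements, as in tree space. Let $X_1,\dots,X_N$ be independent with law $P$ and empirical measure $\PN$. A \emph{profile} is a function $K(t)=\mu([t,\infty))$, where $\mu$ is a probability measure on $(0,\infty)$ with finite $p$th moment. Examples are the Gaussian profile $e^{-t^2/2}$ and the flat profile $\mathbf 1\{t\le1\}$. Following \cite{TS}, we normalize at the evaluation point:
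\[
\hat f_{N,h}(x)=\frac{C(x,h)}N\sum_{i=1}^NK\Bigl(\frac{d(x,X_i)}h\Bigr),\qquad
C(x,h)^{-1}=\int K\Bigl(\frac{d(x,y)}h\Bigr)d\nu(y).
\]
Let $f_h(x)=\mathbb E\hat f_{N,h}(x)$. We study the stochastic error $\hat f_{N,h}-f_h$, which is the part of the error governed by the VC dimension. The bias is treated in \cite{TS}. Both theorems below are proved in Appendix~\ref{app:B}.

\subsection{Finite-sample bounds}

\begin{theorem}[Uniform deviation]\label{th:kde}
Let $0<\alpha<1$. With probability at least $1-\alpha$, the inequality
\[
\Bigl|\sqrt{\hat f_{N,h}(x)}-\sqrt{f_h(x)}\Bigr|\lesssim\sqrt{C(x,h)\,\frac{\Lambda+p\log N+\log(1/\alpha)}N}
\]
holds in each of the following settings.
\begin{enumerate}
\item[(a)] For arbitrary $P$, it holds simultaneously for all $x$, all $h>0$ and all profiles, with $\Lambda=p^2+\log M$.
\item[(b)] If $P$ has a density bounded by $\bar f\ge1$, it holds simultaneously for all $x$, all $0<h\le1$ and all profiles vanishing on $(1,\infty)$, with
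$\Lambda=p^{3/2}\sqrt{\log p}+\log M+p\log\log(3\bar f)$.
\end{enumerate}
\end{theorem}

\begin{remark}
For the Gaussian profile, $C(x,h)\le2^p(2\pi h^2)^{-p/2}$, because $\cO$ contains a translated $p$-dimensional orthant with corner $x$. Suppose that $P$ has a bounded density and $Nh_N^p/\log N\to\infty$. Part (a) with $\alpha=N^{-2}$ then gives $\sup_{h\ge h_N}\|\hat f_{N,h}-f_h\|_\infty\to0$ almost surely. Thus the bandwidth may depend on the data, as in the Euclidean theory \cite{EM}.
\end{remark}

\subsection{Optimality for the flat kernel}

For the flat profile, $f_h(x)/C(x,h)=P(B(x,h))$ and $\hat f_{N,h}(x)/C(x,h)=\PN(B(x,h))$. Define the minimax risk
\[
\mathcal R(n,N,\bar f)=\inf_{\hat\pi}\ \sup_P\ \mathbb E\sup_{x\in\cT_n}\bigl|\hat\pi(x)-P(B(x,1))\bigr|.
\]
Here $\hat\pi$ ranges over all estimators, and $P$ over the laws on $\cT_n$ with a uniformly continuous density bounded by $\bar f$.

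\begin{theorem}[Minimax risk]\label{th:minimax}
Let $n$ be sufficiently large, $e^{n^2}\le\bar f\le\exp(2^{\sqrt n})$ and $n^{3/2}\le N\le2^{\sqrt n}$. Then
\[
\sqrt{\frac{n^{3/2}}N}\lesssim\mathcal R(n,N,\bar f)\lesssim\sqrt{\frac{n^{3/2}\sqrt{\log n}}N}.
\]
The kernel density estimator attains the upper bound.
\end{theorem}

In $\R^{n-2}$ the corresponding risk is $O(\sqrt{n/N})$ for every $P$.

\begin{remark}[Smooth profiles]
The lower bound does not carry over to the Gaussian profile at a fixed bandwidth. This profile is $1$-Lipschitz. For $N\ge2$, the vectors $(K(d(x,X_i)/h))_{i\le N}$ are therefore approximated to within $1/N$ by the zero vector and by centers in $(h/N)$-nets of the balls $B(X_i,h\sqrt{2\log N})$. Symmetrization and the net bound \eqref{eq:net} give
\[
\mathbb E\sup_x\frac{|\hat f_{N,h}(x)-f_h(x)|}{C(x,h)}\lesssim\sqrt{\frac{\log M+p\log N}N}.
\]
For a fixed small accuracy on this scale, order $n\log n$ trees suffice with the Gaussian profile, while the flat profile can require order $n^{3/2}$.
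\end{remark}

\section{Conclusion}

Balls in tree space shatter polynomially more points than the dimension and the number of topologies suggest. Each additional digit of precision adds order $n$ points, until about $\sqrt n$ digits are used. After that the growth stops, up to a factor $\sqrt{\log n}$, for exponentially many further digits. The same exponent $3/2$ governs the number of geodesic types and the worst-case sample size for the flat kernel.

Two gaps remain. One is the factor $\sqrt{\log n}$. The other is the value of $V_0(\cT_n)$, which we conjecture to be $n^{3/2+o(1)}$. By Theorem~\ref{th:types}, it would suffice to bound the number of sign patterns of the sums of square roots in \eqref{eq:formula} when the types are fixed. Good bounds on the real zeros of such sums are known in one variable, but the problem in several variables is long-standing \cite{Binyamini}.

The distributions in Theorem~\ref{th:minimax} are highly concentrated. It would be useful to know the sample size for distributions that arise in practice, such as those of the multispecies coalescent.

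\appendix

\section{Proof of Results in Sections 2 and 3}\label{app:A}

\subsection{Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:dist}]
(i) Let $S$ and $S'$ minimize $H_\theta$ and $H_{\theta'}$. The function $S\mapsto\|y_{\Gamma(S)}\|^2$ is submodular, so
\[
0\ge H_\theta(S)+H_{\theta'}(S')-H_\theta(S\cap S')-H_{\theta'}(S\cup S')\ge(\theta'-\theta)\|x_{S\setminus S'}\|^2 .
\]
Since $x$ is positive on $F$, we get $S\subseteq S'$.

(ii) Let $c:[0,1]\to\cO$ be the constant-speed geodesic from $y$ to $x$, so that $d(x,y)^2=\sum_e\int\dot c_e^2$. For $e\in\cE(y)\setminus F$, write the first zero of $c_e$ as $1/(1+\rho_e)$, with $\rho_e\in[0,\infty)$. For $f\in F\setminus\cE(y)$, write the last zero of $c_f$ as $1/(1+\rho_f)$, with $\rho_f\in(0,\infty]$. Incompatible coordinates are never positive together, so $\rho_e\ge\rho_f$ whenever $e$ and $f$ are incompatible. The Cauchy--Schwarz inequality in each coordinate gives
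\[
d(x,y)^2\ge\|x-y\|^2+J,\qquad J=\sum_ey_e^2\rho_e+\sum_fx_f^2/\rho_f .
\]
Conversely, take any numbers $\rho_e,\rho_f$ with these ranges and constraints. Let $c_e$ decrease linearly to zero at time $1/(1+\rho_e)$, let $c_f$ increase linearly from time $1/(1+\rho_f)$, and interpolate the common coordinates linearly. The positive coordinates are always pairwise compatible, so this path stays in $\cO$. Its squared length is at most $\sum_e\int\dot c_e^2=\|x-y\|^2+J$. Hence $d(x,y)^2-\|x-y\|^2=\min J$.

Put $\rho_f=\infty$ for the common axes. Given $(\rho_f)$, the best choice of $\rho_e$ is the largest $\rho_f$ with $f$ incompatible with $e$, or $0$ if there is none. With this choice,
\[
J=\int_0^\infty H_{\rho^{-2}}(\{f\in F:\rho_f>\rho\})\,d\rho .
\]
By (i), we can choose $(\rho_f)$ so that the set in the integrand is a minimizer for all but finitely many $\rho$. The integrand is then at most $\min\{\|y\|^2,\rho^{-2}\|x\|^2\}$ almost everywhere. Thus $J<\infty$, which forces the numbers into the allowed ranges. This proves \eqref{eq:integral}.

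(iii) By (i), two distinct sets are simultaneously minimizers for at most one $\theta$, and the unique minimizers form a chain. Letting $\theta\to0$ and $\theta\to\infty$ shows that $\Gamma(S_0)=\emptyset$ and $S_k=F$. The minimizer passes from $S_{l-1}$ to $S_l$ at $\theta=\|y_{A_l}\|^2/\|x_{B_l}\|^2$. Therefore $\min_SH_\theta(S)=\sum_l\min\{\|y_{A_l}\|^2,\theta\|x_{B_l}\|^2\}$. Now use $\int_0^\infty\min\{a^2,b^2\rho^{-2}\}\,d\rho=2ab$ for $a,b>0$.
\end{proof}

Signs below take values in $\{-,0,+\}$.

\begin{lemma}[{\cite{Warren}; \cite[Corollary 2.1]{GJ}}]\label{lem:warren}
A list of $T\ge1$ real polynomials of degree at most $D\ge1$ in at most $v$ variables takes at most $(22DT)^v$ sign vectors.
\end{lemma}

The cited bound is $(8eDT/v)^v$ for $T\ge v$. The form above follows by repeating polynomials when $T<v$.

\begin{lemma}\label{lem:theta}
Consider $T$ functions $\theta\lambda_i(u)+c_i$, where the $\lambda_i$ are linear forms and the $c_i$ are constants. For fixed $u$, they take at most $2T+1$ sign vectors as $\theta$ ranges over $(0,\infty)$. The set of these sign vectors is determined by the signs of at most $2T^2$ fixed linear forms in $u$.
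\end{lemma}

\begin{proof}
The sign of $\lambda_i(u)$ determines whether the $i$th function has an isolated positive root, and its signs on $(0,\infty)$ away from that root. The signs of the forms $c_i\lambda_{i'}(u)-c_{i'}\lambda_i(u)$ then determine the order of the roots, including ties.
\end{proof}

The next lemma says that approximate knowledge of the weights of small sets leaves few candidates for a maximizer.

\begin{lemma}\label{lem:closure}
Let $\mathcal C$ be a family of subsets of a set $U$ with $|U|\le s$, closed under union and intersection. Let $b\ge1$ be an integer and $Q=3s^2$. Suppose that each form
\begin{equation}\label{eq:tests}
w\mapsto i\,w(R)+i'\,w(R'),\qquad R,R'\subseteq U,\quad|R|,|R'|\le b,\quad i,i'\in\{-Q,\dots,Q\},
\end{equation}
has constant sign on $\mathcal W\subseteq\R^U$. Then at most $2^{s/b}$ sets occur as the unique maximizer of $w(\cdot)$ over $\mathcal C$ for some $w\in\mathcal W$.
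\end{lemma}

\begin{proof}
Let $\cZ$ be a nonempty family of such maximizers. Let $U(\cZ)$ be the set of elements that lie in some but not all members of $\cZ$. Partition $U(\cZ)$ into \emph{blocks}, putting two elements in the same block if they lie in the same members of $\cZ$. We claim that if $|\cZ|\ge2$, then some block has more than $b$ elements.

Suppose not. For each $Z\in\cZ$, choose $w_Z\in\mathcal W$ with unique maximizer $Z$. The signs of the forms $w(R)$ and $w(R)\pm w(R')$ are constant. Hence one block $R_0$ maximizes $|w_Z(R)|$ for all $Z$, and the sign of $w_Z(R_0)$ does not depend on $Z$. This sign is not zero, since otherwise all members of $\cZ$ would have equal weight. Rescale so that $|w_Z(R_0)|=1$. The signs of $Qw(R)+i'w(R_0)$ now show that
\[
|w_Z(R)-w_{Z'}(R)|\le1/Q\qquad\text{for all blocks $R$ and all }Z,Z'\in\cZ.
\]

Fix $Z^*\in\cZ$, put $w=w_{Z^*}$, and define $\Delta(Z)=w(Z^*)-w(Z)\ge0$ for $Z\in\mathcal C$. If $Z\in\cZ$, then $Z$ and $Z^*$ differ by at most $s$ blocks, so
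\[
\Delta(Z)\le w_Z(Z^*)-w_Z(Z)+s/Q\le s/Q .
\]
Moreover, $\Delta(Z\cup Z')+\Delta(Z\cap Z')=\Delta(Z)+\Delta(Z')$. As $\Delta\ge0$, it is subadditive under both operations.

Let $Z_1$ be the intersection of the members of $\cZ$ that contain $R_0$, and let $Z_0$ be the union of the other members. Each can be formed from at most $s$ members. Hence $\Delta(Z_0)$ and $\Delta(Z_0\cup Z_1)$ lie in $[0,2s^2/Q]=[0,2/3]$. But $Z_1\setminus Z_0=R_0$ by the definition of a block, so these two numbers differ by $|w(R_0)|=1$. This contradiction proves the claim.

Now split $\cZ$ according to whether a member contains the large block. Both parts are nonempty, and in each the set $U(\cdot)$ loses that block. By induction, $|\cZ|\le2\cdot2^{(|U(\cZ)|-b)/b}=2^{|U(\cZ)|/b}$, the case $|\cZ|=1$ being trivial.
\end{proof}

The last lemma provides the device that reads digits. Call the elements $v=(\ell,s)$ of $\{1,\dots,g\}\times\{\pm1\}$ \emph{gates}, and call $\ell$ the level of $v$. A \emph{wire} is an unordered pair of gates $v=(\ell,s)$ and $v'=(\ell',-s)$ with $\ell'<\ell$. Each gate lies on $g-1$ wires. In this notation, put
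\[
\beta_v=s\,8^{-\ell},\qquad c_v=8^{-\ell}\sum_{1\le\ell'<\ell}4^{-\ell'},\qquad b_{vv'}=b_{v'v}=2\cdot8^{-\ell}4^{-\ell'} .
\]
For a real number $t$ and a $0$--$1$ vector $z$ indexed by the gates, let
\[
E_t(z)=\sum_v(c_v-\beta_vt)z_v-\sum_{\text{wires}}b_{vv'}z_vz_{v'} .
\]

\begin{lemma}\label{lem:digits}
Let $t=\sum_{\ell=1}^g\sigma_\ell4^{-\ell}$ with $\sigma_\ell\in\{\pm1\}$, and let $z^*_{(\ell,s)}=\mathbf 1\{s=\sigma_\ell\}$. Then $E_t(z)\ge E_t(z^*)+32^{-g}/3$ for all $z\ne z^*$.
\end{lemma}

\begin{proof}
Let $v=(\ell,s)$ be a gate of smallest level with $z_v\ne z_v^*$. For $\ell'<\ell$ we have $1-2z_{(\ell',-s)}=s\sigma_{\ell'}$. Hence, with the other coordinates of $z$ fixed, raising $z_v$ from $0$ to $1$ changes $E_t$ by
\[
-s\,8^{-\ell}\sum_{\ell'\ge\ell}\sigma_{\ell'}4^{-\ell'}-\sum_{\ell'>\ell}2\cdot8^{-\ell'}4^{-\ell}z_{(\ell',-s)} .
\]
The first term has sign $-s\sigma_\ell$ and absolute value at least $\frac23\,32^{-\ell}$. The second has absolute value at most $\frac27\,32^{-\ell}$. So replacing $z_v$ by $z_v^*$ lowers $E_t$ by at least $32^{-\ell}/3$. Repeating this step leads to $z^*$.
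\end{proof}

\subsection{Proof of main results}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We construct a tree $y^{j,\ell}$ for each $j\in\mathbb F_q^2$ and $1\le\ell\le g$, and a center $x^\sigma$ for each array of signs $\sigma=(\sigma_{j\ell})$. Put $\varepsilon=1/(2q)\le1/6$.

\paragraph{Step 1: the centers.}
Assign distinct slopes in $\mathbb F_q$ to the $2g$ gates, and consider the $2gq$ lines of $\mathbb F_q^2$ with these slopes. Choose the following pairwise disjoint clusters:
\begin{itemize}
\item a two-leaf cluster for each point $j$ and for each of these lines $L$;
\item a cluster of $g+1$ leaves for each gate $v$, called its \emph{hub}.
\end{itemize}
We denote them by $j$, $L$ and $v$, and we let $F$ be the set of all of them. We reserve $q^2+1$ further two-leaf clusters on new leaves for Step 5. In total this uses $2q^2+4gq+2g(g+1)+2(q^2+1)\le7q^2$ leaves.

Given $\sigma$, put $t_j=\sum_\ell\sigma_{j\ell}4^{-\ell}$ and $\theta_j=1+\varepsilon t_j$. Then $17/18\le\theta_j\le19/18$ and $|1-1/\theta_j|<\varepsilon/2$. Let $x^\sigma\in O_F$ have the squared branch lengths
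\[
u_j=\frac\varepsilon2+1-\frac1{\theta_j},\qquad u_L=\frac{1+\varepsilon}2-\sum_{j\in L}u_j,\qquad u_v=\frac12+\beta_v .
\]
We have $0<u_j<\varepsilon$, hence $0<u_L<1$ and $\|x^\sigma\|^2\le2q^2$.

For a point $j$ and a gate $v$, let $L$ be the line through $j$ with the slope of $v$. Let $G_{j,v}\subseteq F$ consist of the hub $v$, the line $L$, and the points of $L$ other than $j$. Distinct lines through $j$ share no other point, so for fixed $j$ the sets $G_{j,v}$ are pairwise disjoint. By construction,
\begin{equation}\label{eq:copies}
u(G_{j,v})=u_v+\frac{1+\varepsilon}2-u_j=\frac1{\theta_j}+\beta_v .
\end{equation}

\paragraph{Step 2: the test trees.}
Mark one leaf in each cluster of $F$. The tree $y^j$, which does not depend on $\sigma$, has the following clusters.
\begin{itemize}
\item For each gate $v$, the cluster $e_{j,v}$ consists of the marked leaves of the members of $G_{j,v}$. Its squared length is
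$a_v=1+\beta_v+\varepsilon\bigl(c_v-\sum_{v'}b_{vv'}\bigr)$, where the sum is over the wires at $v$.
\item For each wire $\{v,v'\}$, there is a cluster consisting of one unmarked leaf from each of the two hubs, with different wires using different leaves. Its squared length is $\varepsilon b_{vv'}$.
\end{itemize}
For a gate of level $\ell$, we have $\sum_{v'}b_{vv'}\le(\frac23+\frac1{14})8^{-\ell}\le\frac18$. Hence $a_v\ge41/48>5/6$. Since $\sum_v\beta_v=0$ and $\sum_{\text{wires}}b_{vv'}=2\sum_vc_v$, we also have $\|y^j\|^2\le2g\le q$.

These clusters are pairwise disjoint, so they define a tree. Each of them shares at most one leaf with any member of $F$, and is therefore incompatible with it exactly when they meet. Thus $e_{j,v}$ is incompatible precisely with the members of $G_{j,v}$, and a wire precisely with its two hubs.

\paragraph{Step 3: the minimizers at $\theta_j$.}
Fix $\sigma$ and $j$, and let $H=H_{\theta_j}$ be the function associated with $(x^\sigma,y^j)$. For a $0$--$1$ vector $z$, let $S_z=F\setminus\bigcup_{v:z_v=0}G_{j,v}$. By \eqref{eq:copies},
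\begin{align*}
H(S_z)&=\sum_va_vz_v+\varepsilon\sum_{\text{wires}}b_{vv'}(z_v+z_{v'}-z_vz_{v'})+\sum_v(1-z_v)(1+\beta_v+\varepsilon\beta_vt_j)\\
&=2g+\varepsilon E_{t_j}(z).
\end{align*}
Now let $S\subseteq F$ be arbitrary, and put $z_v(S)=\mathbf 1\{S\cap G_{j,v}\ne\emptyset\}=\mathbf 1\{e_{j,v}\in\Gamma(S)\}$. There are two cases.
\begin{itemize}
\item If $S$ meets some $G_{j,v}$ without containing the hub $v$, then removing $G_{j,v}$ from $S$ lowers $H$ by at least $a_v-\theta_j(1/\theta_j-1/2)>1/4$.
\item Otherwise $S\subseteq S_{z(S)}$ and $\Gamma(S)=\Gamma(S_{z(S)})$, so $H(S)\ge H(S_{z(S)})$.
\end{itemize}
Let $z^*$ be the vector of Lemma~\ref{lem:digits} for $t_j$, and let $\delta=\varepsilon\,32^{-g}/9$. It follows that $S_{z^*}$ minimizes $H$, and that
\begin{equation}\label{eq:gap}
H(S)\ge H(S_{z^*})+3\delta\qquad\text{whenever }z(S)\ne z^* .
\end{equation}

\paragraph{Step 4: reading one digit.}
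Obtain $y^{j,\ell}$ from $y^j$ by adding $\delta$ to the squared length of $e=e_{j,(\ell,+1)}$. This adds $\delta\,\mathbf 1\{e\in\Gamma(S)\}$ to $H_\theta(S)$. Put $\rho_j=\theta_j^{-1/2}$ and $\zeta=\delta/(6q^2)$. If $|\rho-\rho_j|\le\zeta$, then $\rho>0.9$, and so $|\rho^{-2}-\theta_j|\,\|x^\sigma\|^2\le3\zeta\cdot2q^2=\delta$. Passing from $\theta_j$ to $\rho^{-2}$, and from $y^j$ to $y^{j,\ell}$, therefore reduces the gap in \eqref{eq:gap} by at most $2\delta$. For these $\rho$ and for both trees, every minimizer $S$ of $H_{\rho^{-2}}$ has $z(S)=z^*$. In particular, $e\in\Gamma(S)$ if and only if $\sigma_{j\ell}=+1$.

Let $\kappa(\rho)\in[0,\delta]$ be the increase in $\min_SH_{\rho^{-2}}(S)$ when $y^j$ is replaced by $y^{j,\ell}$. By \eqref{eq:integral},
\[
d(x^\sigma,y^{j,\ell})^2=d(x^\sigma,y^j)^2+\delta+\int_0^\infty\kappa(\rho)\,d\rho .
\]
Minimizers grow as $\rho$ decreases, by Lemma~\ref{lem:dist}(i). If $\sigma_{j\ell}=+1$, the minimizers for $y^{j,\ell}$ have $e\in\Gamma(S)$ for all $\rho\le\rho_j+\zeta$, so $\kappa=\delta$ there. If $\sigma_{j\ell}=-1$, the minimizers for $y^j$ have $e\notin\Gamma(S)$ for all $\rho\ge\rho_j-\zeta$, so $\kappa=0$ there. With $D_j=d(x^\sigma,y^j)^2+\delta(1+\rho_j)$, both cases give
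\begin{equation}\label{eq:read}
\sigma_{j\ell}\bigl(d(x^\sigma,y^{j,\ell})^2-D_j\bigr)\ge\delta\zeta .
\end{equation}

\paragraph{Step 5: a common radius.}
The path through the origin shows that $0<D_j\le2(2q^2+q)+1\le6q^2$. Index $q^2$ of the reserved clusters by the points $j$. Add the $j$th one to each $y^{j,\ell}$, with length $1$. Add all reserved clusters to $x^\sigma$, giving the $j$th one the length $D_j/2$ and the remaining one the length $\eta>0$ defined by
\[
1+\eta^2+\sum_jD_j^2/4=16q^6 .
\]
This is possible since $\sum_jD_j^2/4\le9q^6$. The new clusters are compatible with all the others, so the integral in \eqref{eq:integral} does not change. The Euclidean term increases by $16q^6-D_j$.

Finally, divide all lengths by $4q^3$. For the resulting trees, \eqref{eq:read} becomes
\[
\sigma_{j\ell}\bigl(d(x^\sigma,y^{j,\ell})^2-1\bigr)\ge\frac{\delta\zeta}{16q^6}=\frac{(2^gq)^{-10}}{31104}>3\gamma .
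\]
Since $1-3\gamma\le(1-\gamma)^2$ and $(1+\gamma)^2\le1+3\gamma$, the unit balls around the $x^\sigma$ $\gamma$-shatter the $gq^2$ trees $y^{j,\ell}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:types}]
There are at most $2^pM$ faces, so for the upper bound we may fix $F$ and let $x\in O_F$. Write $u_f=x_f^2$. For the point $y_i$, take
\[
U=F\sqcup\cE(y_i),\qquad\mathcal C=\{S\sqcup A:S\subseteq F,\ \Gamma(S)\subseteq A\subseteq\cE(y_i)\}.
\]
This family is closed under union and intersection. Give $f\in F$ the weight $\theta u_f$, and give $e\in\cE(y_i)$ the weight $-(y_i)_e^2<0$. Then $w(S\sqcup\Gamma(S))=\theta u(F)-H_\theta(S)$. So if $S$ is the unique minimizer of $H_\theta$, then $S\sqcup\Gamma(S)$ is the unique maximizer of $w$ over $\mathcal C$.

Take $s=2p$ and $b=\lceil\sqrt{p/\log p}\,\rceil$. There are at most $T=(24p^2+1)^2(2p+1)^{2b}$ forms \eqref{eq:tests}, and each has the shape $\theta\lambda(u)+c$. By Lemmas~\ref{lem:warren} and \ref{lem:theta}, the vectors $u$ fall into at most $(44mT^2)^p$ classes with the following property: for each $i$, at most $2T+1$ sign vectors of \eqref{eq:tests} occur as $u$ ranges over the class and $\theta$ over $(0,\infty)$. By Lemma~\ref{lem:closure}, each class has lists $\mathcal L_1,\dots,\mathcal L_m$, each of at most $T'=(2T+1)2^{2p/b}$ sets, such that $\cS(x,y_i)\subseteq\mathcal L_i$ throughout the class.

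Within a class, a set $S\in\mathcal L_i$ belongs to $\cS(x,y_i)$ if and only if, for some $\theta$, it has strictly smaller $H_\theta$ than all other members of $\mathcal L_i$. Indeed, such inequalities persist on an open interval. This interval contains a $\theta$ at which the global minimizer is unique, and that minimizer lies in $\mathcal L_i$. We apply Lemmas~\ref{lem:warren} and \ref{lem:theta} again, to the differences $H_\theta(S)-H_\theta(S')$ with $S,S'\in\mathcal L_i$. This shows that at most $(44mT'^4)^p$ tuples occur in the class. Since $\log T$ and $\log T'$ are $O(\sqrt{p\log p})$, the upper bound follows.

For the lower bound, use the trees $x^\sigma$ and $y^j$ of Steps 1 and 2 above, with $q\asymp\sqrt n$ and $g=(q-1)/2$. By Step 4, $\cS(x^\sigma,y^j)$ contains a set $S$ with $z(S)=z^*$. The vectors $z(S)$ increase along a chain, whereas the vectors $z^*$ for different rows $(\sigma_{j\ell})_\ell$ are incomparable. So the type determines the $j$th row of $\sigma$. The $q^2\le n$ trees $y^j$ thus give $2^{gq^2}$ distinct tuples, and adding further trees cannot lower this number.
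\end{proof}

Theorem~\ref{th:upper} rests on the following consequence of Theorem~\ref{th:types}.

\begin{lemma}\label{lem:growth}
\begin{enumerate}
\item[(i)] Fix $y_1,\dots,y_m\in\cO$ and $\tau_1,\dots,\tau_m>0$. As $x\in\cO$ and $r>0$ vary, the number of sign vectors of $(d(x,y_i)-\tau_ir)_{i\le m}$ is at most $M\exp(O(p^2+p\log m))$.
\item[(ii)] Let $0<\gamma\le1/2$. There is a Borel function $\tilde d$ with $d\le\tilde d\le(1+\gamma)d$ such that the growth function of the sets $\tilde B(x,r)=\{y:\tilde d(x,y)\le r\}$ satisfies
\[
\log\Pi(m)\lesssim\log M+p\bigl(\sqrt{p\log p}+\log\log(4/\gamma)+\log m\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In both parts we count sign vectors for a fixed tuple of types, and then multiply by the bound of Theorem~\ref{th:types}. The types determine the face of $x$, so there are at most $p+1$ variables $(x,r)$.

(i) By \eqref{eq:formula}, $d(x,y_i)^2-\tau_i^2r^2$ is a polynomial of degree two in $x$, $r$ and at most $p$ radicals $\xi=\|x_{B_l}\|>0$. Using $\xi^2=\sum_{f\in B_l}x_f^2$, any such polynomial can be written as $\phi_0+\phi_1\xi$, with $\phi_0,\phi_1$ free of $\xi$. Its sign is determined by the signs of $\phi_0$, $\phi_1$ and $\phi_0^2-\phi_1^2\xi^2$. Eliminating one radical thus triples the number of expressions and at most doubles the degree. We end with at most $3^pm$ polynomials of degree at most $2^{p+1}$ in $(x,r)$, and Lemma~\ref{lem:warren} applies.

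(ii) On $[0,1]$ we have $\sqrt z=1-\sum_{i\ge1}\alpha_i(1-z)^i$, with $\alpha_i>0$ and $\sum_i\alpha_i=1$. Let $\pi_D$ be the truncation of this series at degree $D=\lceil p\log(p/\gamma)\rceil$. For $1/p\le z\le1$,
\[
0\le\pi_D(z)-\sqrt z\le(1-1/p)^D\le\gamma/p\le\gamma\sqrt z .
\]
Define $\tilde d(x,y)^2$ by replacing each $\|x_{B_l}\|$ in \eqref{eq:formula} with
\[
x(B_l)\,\pi_D\bigl(\|x_{B_l}\|^2/x(B_l)^2\bigr).
\]
The argument of $\pi_D$ lies in $[1/p,1]$, and all terms of \eqref{eq:formula} are nonnegative. Hence $d^2\le\tilde d^2\le(1+\gamma)d^2$. For a fixed type, $(\tilde d(x,y_i)^2-r^2)\prod_lx(B_l)^{2D}$ is a polynomial of degree at most $2Dp+2$. By Lemma~\ref{lem:warren}, at most $(22(2Dp+2)m)^{p+1}$ sign vectors occur.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
An inequality $m\lesssim A+p\log m$ with $A\ge0$ implies $m\lesssim A+p\log p$. Hence Lemma~\ref{lem:growth}(i) gives the bound on $V_0$. A $\gamma$-shattered set is shattered by the sets $\tilde B(x,r)$, so Lemma~\ref{lem:growth}(ii) gives the second term of the minimum.

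For the first term we use nets. A ball of radius $R$ meets each closed maximal orthant in a set of Euclidean diameter at most $2R$. It therefore has an $\eta$-net of size at most
\begin{equation}\label{eq:net}
M(1+4R/\eta)^p .
\end{equation}
Let $y_1,\dots,y_m$ be $\gamma$-shattered, and let $(x,r)$ realize a nonempty proper subset $I$. Choose $i\in I$ and $i'\notin I$ minimizing $\rho=d(y_i,y_{i'})$. Then $\rho>2\gamma r$. If $\rho>2r$, the ball $B(y_i,2r)$ cuts out $I$. Otherwise, a fixed $(\gamma\rho/2)$-net of $B(y_i,\rho/(2\gamma))$ contains a point $x'$ within $\gamma r$ of $x$, and $B(x',r)$ cuts out $I$.

So at most $m+m^2M(1+4/\gamma^2)^p$ centers suffice for all such $I$. Balls with a given center cut out at most $m$ nonempty subsets. Thus $2^m-2\le2m^3M(5/\gamma^2)^p$, and $m\lesssim\log M+p\log(1/\gamma)$.
\end{proof}

\section{Proof of Results in Section 4}\label{app:B}

\subsection{Lemmas}

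We use the relative deviation inequalities of Vapnik and Chervonenkis. The classes to which we apply them have Borel parametrizations by $(x,r)$, so the events involved are universally measurable.

\begin{lemma}[{\cite[Theorem 5.1]{BBL}}]\label{lem:relative}
Consider a class of sets with growth function $\Pi$, and let $\eta=2\sqrt{(\log\Pi(2N)+\log(8/\alpha))/N}$. With probability at least $1-\alpha$, every set $A$ in the class satisfies
\[
P(A)-\PN(A)\le\eta\sqrt{P(A)},\qquad\PN(A)-P(A)\le\eta\sqrt{\PN(A)} .
\]
In particular, $|\sqrt{\PN(A)}-\sqrt{P(A)}|\le\eta$.
\end{lemma}

\begin{lemma}\label{lem:shell}
If $0<r\le1$ and $0<\gamma\le1/p$, then $\nu\bigl(B(x,(1+\gamma)r)\setminus B(x,r/(1+\gamma))\bigr)\le42pM\gamma$.
\end{lemma}

\begin{proof}
Fix a closed maximal orthant, and let $z_0$ minimize $\phi=d(x,\cdot)^2$ on it. Consider a unit-speed ray $z_0+s\omega$ for as long as it stays in the orthant. By the CAT(0) inequality, $\phi(z_0+s\omega)-s^2$ is convex in $s$. Its value and its right derivative at $0$ are nonnegative, so it is nonnegative and nondecreasing. If the ray meets the shell, it therefore does so in an interval whose endpoints satisfy $s_1\le s_2\le1+\gamma$ and
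\[
s_2^2-s_1^2\le(1+\gamma)^2-(1+\gamma)^{-2}\le5\gamma .
\]
Hence $s_2^p-s_1^p\le\frac p2(1+\gamma)^{p-2}\cdot5\gamma\le7p\gamma$. The Euclidean unit ball has volume less than $6$ in every dimension. Integrating in polar coordinates and summing over the $M$ orthants gives the claim.
\end{proof}

\subsection{Proof of main results}

\begin{proof}[Proof of Theorem~\ref{th:kde}]
We have $\hat f_{N,h}(x)=C(x,h)\int\PN(B(x,sh))\,d\mu(s)$, and the same formula with $P$ gives $f_h(x)$. By the triangle inequality in $L^2(\mu)$, it suffices to bound
\begin{equation}\label{eq:balls}
\Bigl|\sqrt{\PN(B(x,r))}-\sqrt{P(B(x,r))}\Bigr|
\end{equation}
uniformly in $x$, over all $r>0$ in case (a) and over $0<r\le1$ in case (b). Case (a) follows from Lemmas~\ref{lem:growth}(i) and \ref{lem:relative}.

For (b), apply Lemma~\ref{lem:relative} to the sets of Lemma~\ref{lem:growth}(ii), with $\gamma=(42pM\bar fN)^{-1}$. We have
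\[
B\bigl(x,r/(1+\gamma)\bigr)\subseteq\tilde B(x,r)\subseteq B(x,r)\subseteq\tilde B(x,(1+\gamma)r)\subseteq B(x,(1+\gamma)r).
\]
By Lemma~\ref{lem:shell}, the $P$-probabilities of these sets differ by at most $1/N$. Hence \eqref{eq:balls} is at most $\eta+N^{-1/2}$. Finally,
\[
\log\log(4/\gamma)\lesssim\log p+\log N+\log\log(3\bar f)+\log\log(3M),
\]
and $p\log\log(3M)\le\log(3M)+p\log p$. So $\eta$ has the required order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:minimax}]
For $a,b\in[0,1]$ we have $|a-b|\le2|\sqrt a-\sqrt b|$. The upper bound therefore follows by integrating the tail bound of Theorem~\ref{th:kde}(b), since $\log N$ and $\log\log(3\bar f)$ are $O(\sqrt n)$.

For the lower bound, Theorem~\ref{th:lower} gives an even number $m\asymp n^{3/2}$ of points $y_i$ that are $\gamma$-shattered by a finite family $\mathcal B$ of unit balls, with $\log(1/\gamma)\lesssim\sqrt n$. Choose a maximal face $F_i\supseteq\cE(y_i)$, and place a product of triangular densities on the cube $y_i+(0,\gamma/\sqrt p)^{F_i}$. This density is uniformly continuous on $\cT_n$, and it is bounded by $(2\sqrt p/\gamma)^p=\exp(O(n^{3/2}))\le\bar f$. Each cube lies within distance $\gamma$ of its corner $y_i$. Hence, for every collection of cubes, some member of $\mathcal B$ contains these cubes and misses the others.

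Pair the cubes and put $\tau=\frac14\min\{1,\sqrt{m/N}\}$. For $\omega\in\{\pm1\}^{m/2}$, let $P_\omega$ be the mixture that gives the weights $(1\pm\tau\omega_i)/m$ to the two densities of the $i$th pair. If $\omega$ and $\omega'$ differ in one coordinate, then
\[
\mathrm{KL}(P_\omega^N\,\|\,P_{\omega'}^N)\le N\chi^2(P_\omega\,\|\,P_{\omega'})\le\frac{8N\tau^2}{m(1-\tau)}\le\frac23 .
\]
By Pinsker's inequality, the total variation distance is less than $3/5$. Assouad's lemma \cite[Theorem 2.12]{Tsybakov} then shows that every estimator $\hat\omega$ has, for some $\omega$, expected Hamming error
$\mathbb E\,d_H(\hat\omega,\omega)\ge\frac m2\cdot\frac{1-3/5}2=\frac m{10}$.

By the shattering property, $\max_{B\in\mathcal B}|P_\omega(B)-P_{\omega'}(B)|=2\tau d_H(\omega,\omega')/m$ for all $\omega,\omega'$. Given $\hat\pi$, choose $\hat\omega$ so that the probabilities $P_{\hat\omega}(B)$, $B\in\mathcal B$, are closest in the maximum norm to the values of $\hat\pi$ at the centers. By the triangle inequality, the loss of $\hat\pi$ under $P_\omega$ is at least $\tau d_H(\hat\omega,\omega)/m$. Hence $\mathcal R(n,N,\bar f)\ge\tau/10\gtrsim\sqrt{n^{3/2}/N}$.
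\end{proof}

\end{document}
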